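# A quasi-Newton LP-Newton method with rank-dependent order of convergence on semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a secant variant of the Linear-Programming-Newton method for $m$ equations on a closed set $\Omega\subseteq\mathbb R^n$. It evaluates the equations once per iteration, at a feasible point. We assume a locally Lipschitz Jacobian, a local error bound at a solution, suitably small parameters, and an initial point and matrix close to that solution and its Jacobian. Let $\tau_p>1$ be the root of $t^{p+1}=t^p+1$. If $\Omega$ is semialgebraic, the method terminates or converges Q-superlinearly with R-order at least $\tau_r$, where $r$ is the rank of the Jacobian at that solution. This order does not depend on $n$, and solutions may be nonisolated and degenerate. On an arbitrary closed set we obtain the order $\tau_n$. For every $n\ge3$ we construct a closed convex set on which no deterministic method using one function value per iteration can guarantee more than $\tau_n$, even for two equations.

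**Keywords:** constrained equations; nonisolated solutions; quasi-Newton method; error bound; order of convergence.

**AMS Subject Classification:** 90C30; 65K05; 65H10

## 1. Introduction

This work studies how fast a method with one function value per iteration can solve

$$F(z)=0,\qquad z\in\Omega. \tag{1}$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz derivative. Our steps are global solutions of subproblems of the form

$$\underset{d}{\text{minimize}}\quad \|F(w)+Md\|+\nu\|d\|\qquad\text{subject to}\quad w+d\in C. \tag{2}$$

This is a linear program when $C$ and the norms are polyhedral. Its optimal value is $+\infty$ if $C=\emptyset$.

**Algorithm 1**

*Step 0:* take $0<\lambda\le\kappa$, $z^0\in\Omega$ with $F(z^0)\neq0$, $M_0\in\mathbb R^{m\times n}$, $A_0=I$ and $k=0$.

*Step 1:* select a closed, possibly empty, trial set $C_k\subseteq\Omega$, and consider (2) with $w=z^k$ and $M=M_k$. If the optimal value for $(\nu,C)=(\lambda,C_k)$ is at most $\frac14\|F(z^k)\|$, let $d^k$ be a minimizer and call the iteration *successful*. Otherwise let $d^k$ be a minimizer for $(\nu,C)=(\kappa,\Omega)$.

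*Step 2:* put $z^{k+1}=z^k+d^k$, and stop if $F(z^{k+1})=0$.

*Step 3:* obtain $M_{k+1}$ and $A_{k+1}$ from (4) and (5) below, increase $k$ by one, and return to Step 1.

The algorithm modifies that of Martínez and Fernández [15], who combined least change secant updates with the LP-Newton method of Facchinei, Fischer and Herrich [7]. Their main result [15, Theorem 2.5 and Corollary 2.6] is local Q-linear convergence under an error bound with constant $\ell$, for $\kappa\le1/(4\ell)$. They later proved local superlinear convergence for a variant [16]. We make three changes to the method in [15]: the subproblem minimizes a sum instead of a maximum, the norm in the update varies with $k$, and a trial set is tested before $\Omega$.

Let $\tau_p$ be the root in $(1,2)$ of $t^{p+1}=t^p+1$. Thus $\tau_1\approx1.618$, $\tau_2\approx1.466$, and $\tau_p$ decreases to $1$. Assume the error bound of [15] at a solution $z^*$. Let $\kappa<1/\ell$, let $\lambda/\kappa$ be small, and start near $(z^*,F'(z^*))$. Unless the algorithm stops at a solution, Theorem 2.8 gives Q-superlinear convergence with the following R-orders.

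* If $\Omega$ is semialgebraic, an explicit choice of trial sets gives order at least $\tau_r$, where $r=\operatorname{rank}F'(z^*)\le\min\{m,n\}$. This covers polyhedra, the semidefinite cone and complementarity sets. No constraint qualification, strict complementarity or constant rank condition is needed, and $F$ need not be semialgebraic.
* If $\Omega$ is only closed, empty trial sets give order at least $\tau_n$.

Our main contributions are the first statement and Theorem 3.2. The latter shows that the order $\tau_n$ cannot be improved on general convex sets, even when $m=2$.

For unconstrained nonsingular square systems, the sequential secant method has order $\tau_n$ if its steps remain in general position [18, Section 11.3]. Broyden's method converges $2n$-step quadratically [9]. An adjoint Broyden method, which uses derivative information, attains $\tau_n$ without general position [10]. Doubly exponential rates have recently been proved for a form of Anderson acceleration [21] and for a BFGS method that uses Hessian information [11]. All these guaranteed orders tend to one as $n$ grows. For unconstrained underdetermined systems of full row rank, superlinear convergence is studied in [13, 14, 20], and the confinement of secant steps to an affine subspace already occurs in [14, 20]. We know of no published order determined by the rank for problem (1) under the error bound alone.

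Several of our tools come from earlier work. Least change updates and bounded deterioration are due to [4, 5] and are used as in [15]. Weighting an update by past steps is in the spirit of [19], and the telescoping of determinants is familiar from recursive least squares and linear bandits [1]. Proposition 2.1(iii) uses the observation behind Ekeland's principle [6]. The square root threshold for identifying constraints comes from [8], and Newton methods on an identified manifold or stratum are developed in [2, 12]. Section 3 uses a resisting oracle [17].

The main difficulty is that the error bound need not pass to the identified stratum. For example, $F(z)=z_2-z_1^2$ satisfies it at the origin on $\mathbb R\times\mathbb R_+$, but not on the face $z_2=0$. Lemma 2.7 shows that the iterates nevertheless settle on a manifold of dimension at most $r$.

We denote by $\|\cdot\|$ arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$, and the induced matrix norm. Distances and the closed balls $\mathcal B_\varepsilon(z)$ refer to these norms. We write $|\cdot|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projector onto a subspace $V$. Fix $\beta\ge1$ with $\beta^{-1}|x|\le\|x\|\le\beta|x|$ on both spaces. Manifolds are embedded submanifolds of $\mathbb R^n$. We abbreviate $f_k=\|F(z^k)\|$. The letter $K$ denotes a constant independent of $k$, which may change from line to line.

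## 2. Local convergence

Let $Z$ be the solution set of (1), and fix $z^*\in Z$. The following hypothesis, taken from [15], is in force throughout this section.

**Assumption 1.** For some $\varepsilon_0,\ell>0$, every $w\in\Omega\cap\mathcal B_{\varepsilon_0}(z^*)$ satisfies $\operatorname{dist}(w,Z)\le\ell\|F(w)\|$.

Choose $L_0,L_1>0$ such that, on $\mathcal B_{\varepsilon_0}(z^*)$,

$$\|F(x)-F(w)\|\le L_0\|x-w\|,\qquad \|F'(x)-F'(w)\|_F\le L_1\|x-w\|.$$

Let $0<\lambda\le\kappa<1/\ell$. Fix $\mu\in(0,\lambda/\beta^2]$ with $(\kappa+\mu)\ell<1$, and put

$$q=\max\{\tfrac14,(\kappa+\mu)\ell\},\quad \Lambda=\frac1{\lambda(1-q)},\quad \eta=\frac{\mu}{4\beta^2},\quad R=\min\Big\{\varepsilon_0,\frac\eta{L_1}\Big\},\quad \mathcal B=\mathcal B_R(z^*).$$

Call $M$ *admissible* if $\|M-F'(x)\|\le\mu$ for all $x\in\mathcal B$. This holds whenever $\|M-F'(w)\|_F\le2\eta$ for some $w\in\mathcal B$, because $\beta^2(2\eta+2L_1R)\le\mu$. An admissible matrix satisfies

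$$\|F(x)-F(w)-M(x-w)\|\le\mu\|x-w\|\qquad\text{for all }x,w\in\mathcal B. \tag{3}$$

We begin with the subproblem.

**Proposition 2.1.** *Let $C$ be nonempty and closed, $\nu\ge\mu$, $w\in\mathcal B$, and $M$ admissible. Then (2) has a minimizer. Let $d$ be any minimizer, $v$ the optimal value, and $w^+=w+d$.*

*(i) For $x\in C\cap\mathcal B$ we have $v\le\|F(x)\|+(\nu+\mu)\|x-w\|$.*

*(ii) If $w^+\in\mathcal B$, then $\|F(w^+)\|\le v$.*

*(iii) If $w^+\in\mathcal B$ and $x\in C\cap\mathcal B$, then*

$$\|F(w^+)\|\le2\|F(w^+)-F(w)-Md\|+\|F(x)\|+(\nu+\mu)\|x-w^+\|.$$

*Proof.* The objective is continuous and coercive, so a minimizer exists. Item (i) follows from (3) and the feasibility of $x-w$. Item (ii) follows from (3) and $\mu\le\nu$.

For (iii), let $e=x-w^+$ and $y=F(w^+)-F(w)-Md$. Since $d+e$ is feasible and $\|d+e\|-\|d\|\le\|e\|$, optimality of $d$ and (3) give

$$\|F(w^+)-y\|\le\|F(w^+)+Me-y\|+\nu\|e\|\le\|F(x)\|+\|y\|+(\nu+\mu)\|e\|.$$

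The triangle inequality completes the proof. ∎

Next we define the update. Let $\mathcal X\subseteq\mathbb R^{m\times n}$ be a closed convex set containing $F'(x)$ for all $x\in\operatorname{conv}(\Omega)\cap\mathcal B$. Put $\|N\|_k=\|NA_k^{1/2}\|_F$ and $y^k=F(z^{k+1})-F(z^k)$. Then $M_{k+1}$ is the solution of

$$\underset{N}{\text{minimize}}\quad\|N-M_k\|_k\qquad\text{subject to}\quad Nd^k=y^k,\quad N\in\mathcal X, \tag{4}$$

and

$$A_{k+1}=A_k+\frac{u_ku_k^T}{\rho_k^2},\qquad u_k=\frac{d^k}{|d^k|},\qquad\rho_k=\frac{(k+1)^2f_k}{\sqrt{f_0}}. \tag{5}$$

For $\mathcal X=\mathbb R^{m\times n}$, problem (4) gives the rank-one formula

$$M_{k+1}=M_k+\frac{(y^k-M_kd^k)(A_k^{-1}d^k)^T}{(d^k)^TA_k^{-1}d^k}.$$

We shall use the quantities

$$N_k=\int_0^1F'(z^k+td^k)\,dt,\qquad\delta_k=\|M_k-F'(z^k)\|_k,\qquad\alpha_k=1+\sum_{j\le k}\frac1{\rho_j}.$$

It follows from (5) that

$$\|N\|_F\le\|N\|_k\le\|N\|_{k+1}\le\alpha_k\|N\|_F,\qquad\sum_j\frac{f_j}{\rho_j}\le2\sqrt{f_0}. \tag{6}$$

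**Proposition 2.2.** *If $z^k$ and $z^{k+1}$ are distinct points of $\Omega\cap\mathcal B$, then (4) has a unique solution, and*

$$\max\{\delta_{k+1},\|M_k-N_k\|_k\}\le\delta_k+L_1\alpha_k\|d^k\|.$$

*Proof.* The matrix $N_k$ is feasible for (4). Hence the projection $M_{k+1}$ exists and is unique, and $\|M_{k+1}-N_k\|_k\le\|M_k-N_k\|_k$. Since $(M_{k+1}-N_k)u_k=0$, we also have

$$\|M_{k+1}-N_k\|_{k+1}=\|M_{k+1}-N_k\|_k.$$

The Frobenius distance from $N_k$ to each of $F'(z^k)$ and $F'(z^{k+1})$ is at most $L_1\|d^k\|/2$. The claim now follows from (6) and the triangle inequality. ∎

**Lemma 2.3.** *There is $\varepsilon>0$ with the following property. Let $z^0\in\Omega\cap\mathcal B_\varepsilon(z^*)$ and $\|M_0-F'(z^*)\|_F\le\eta$. For any trial sets, Algorithm 1 is well defined, its iterates lie in $\mathcal B_{R/2}(z^*)$, the matrices $M_k$ are admissible, and*

$$f_{k+1}\le qf_k,\qquad\|d^k\|\le f_k/\lambda,\qquad\|M_k-N_k\|_k\le2\eta. \tag{7}$$

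*In an unsuccessful iteration, $\|d^k\|\le qf_k/\kappa$. If the algorithm does not stop, then $z^k\to\bar z\in Z$ and*

$$f_k/L_0\le\|z^k-\bar z\|\le\Lambda f_k. \tag{8}$$

*Proof.* Since $f_0\le L_0\varepsilon$, we can choose $\varepsilon\le R/4$ so that

$$\Lambda f_0\le R/4,\qquad L_1\Lambda\big(f_0+2\sqrt{f_0}\big)\le\eta.$$

Suppose that the first two inequalities in (7) hold at all indices $j<k$. Then $z^0,\dots,z^k\in\mathcal B_{R/2}(z^*)$. Interchanging sums and using (6), we get

$$L_1\sum_{j<k}\alpha_j\|d^j\|\le\frac{L_1}\lambda\Big(\sum_{j<k}f_j+\sum_{i<k}\frac1{\rho_i}\sum_{i\le j<k}f_j\Big)\le L_1\Lambda\Big(f_0+\sum_{i<k}\frac{f_i}{\rho_i}\Big)\le\eta. \tag{9}$$

Proposition 2.2 gives $\delta_k\le2\eta$, so $M_k$ is admissible.

A point of $Z$ nearest to $z^k$ lies in $\mathcal B$. By Proposition 2.1(i) and Assumption 1, the subproblem with $(\nu,C)=(\kappa,\Omega)$ has value at most $qf_k$. Thus the subproblem that produces $d^k$ has value at most $qf_k$ in either case of Step 1. This proves both bounds on $d^k$, and hence $z^{k+1}\in\mathcal B_{R/2}(z^*)$. Proposition 2.1(ii) yields $f_{k+1}\le qf_k$, and in particular $d^k\ne0$. This closes the induction.

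The last inequality in (7) follows from (9) and Proposition 2.2. Finally, $\sum_{j\ge k}\|d^j\|\le\Lambda f_k$, which gives convergence to a solution and the upper bound in (8). The lower bound is Lipschitz continuity. ∎

In Lemmas 2.4, 2.5 and 2.7 we consider an infinite sequence as in Lemma 2.3. Set $\theta_k=|A_k^{-1/2}u_k|\in(0,1]$.

**Lemma 2.4.** *We have $\theta_k\to0$. Moreover, with $c_0=\max\{4,(1-q)^{-1}\}$,*

$$f_{k+1}\le c_0\theta_kf_k \tag{10}$$

*in each of the following cases:*

*(a) iteration $k$ is unsuccessful;*

*(b) iterations $k$ and $k+1$ are successful and $C_{k+1}=C_k$.*

*Proof.* By the Sherman–Morrison formula and $|A_k^{-1}u_k|\ge u_k^TA_k^{-1}u_k=\theta_k^2$,

$$\operatorname{tr}A_k^{-1}-\operatorname{tr}A_{k+1}^{-1}=\frac{|A_k^{-1}u_k|^2}{\rho_k^2+\theta_k^2}\ge\frac{\theta_k^4}{\rho_k^2+1}.$$

The sequence $\{\rho_k\}$ is bounded by (7). Therefore $\sum_k\theta_k^4<\infty$.

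Also by (7),

$$2\|y^k-M_kd^k\|\le2\beta\|N_k-M_k\|_k\,\theta_k|d^k|\le\frac{4\eta\beta^2}{\lambda}\theta_kf_k\le\theta_kf_k.$$

Now apply Proposition 2.1(iii). In case (a), take for $x$ a point of $Z$ nearest to $z^{k+1}$. This gives $f_{k+1}\le\theta_kf_k+qf_{k+1}$.

In case (b), take $x=z^{k+2}\in C_k$. Since iteration $k+1$ is successful, both $f_{k+2}$ and $\lambda\|d^{k+1}\|$ are at most $f_{k+1}/4$. This gives $f_{k+1}\le\theta_kf_k+\frac34f_{k+1}$. ∎

The next lemma relates the order to the dimension of a manifold that carries the iterates.

**Lemma 2.5.** *Let $\Sigma$ be a $p$-dimensional $C^2$ manifold containing $\bar z$. Suppose that $z^k\in\Sigma$ and (10) holds for all large $k$. Then $p\ge1$, the convergence is Q-superlinear, and there is $c>0$ such that*

$$\|z^k-\bar z\|\le\exp(-c\,\tau_p^k)\qquad\text{for all large }k. \tag{11}$$

*Proof.* If $p=0$, then $z^k=\bar z$ for large $k$, and the algorithm would have stopped. Q-superlinear convergence follows from (8), (10) and $\theta_k\to0$.

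Let $V$ be the tangent space of $\Sigma$ at $\bar z$. Near the origin, $\Sigma-\bar z$ is the graph of a $C^2$ map from $V$ to $V^\perp$ whose derivative vanishes at $0$. By (8) and the mean value inequality,

$$|P_{V^\perp}u_j|\le Kf_j$$

for large $j$. After enlarging $K$, this holds for all $j$.

Write $A_{k+1}=G_kG_k^T$ with $G_k=[\,I,\ u_0/\rho_0,\dots,u_k/\rho_k\,]$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $G_k$, and let $k\ge p$. Setting the last $i-1$ columns to zero is a perturbation of rank at most $i-1$. Together with (7), this gives

$$\sigma_i\le\alpha_{k-i+1}\le K/f_{k-i+1}\qquad(1\le i\le p).$$

Since $P_VG_k$ has rank at most $p$, (6) gives

$$\sigma_i\le|P_{V^\perp}G_k|\le1+K\sum_jf_j/\rho_j\le K\qquad(i>p).$$

Consequently

$$(\det A_{k+1})^{1/2}\le\frac K{f_{k-p+1}\cdots f_k}. \tag{12}$$

On the other hand, $\det A_{j+1}=(1+\theta_j^2/\rho_j^2)\det A_j$. Hence (10) implies

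$$\frac{f_{j+1}}{f_j}\le K\rho_j\Big(\frac{\det A_{j+1}}{\det A_j}\Big)^{1/2}$$

for all $j$, where $K$ also covers the finitely many initial indices. Multiply these inequalities for $j=0,\dots,k$. By (5) and (12),

$$f_{k+1}\le K^{k+1}\big((k+1)!\big)^2f_0f_1\cdots f_{k-p}.$$

Put $b_k=-\log f_k$ and $s_k=b_0+\dots+b_k$. For large $k$ we have shown that $b_{k+1}\ge s_{k-p}-Kk\log k$. By (7), $s_k$ grows at least quadratically. Thus $x_k=s_k-k^{3/2}$ satisfies, for all large $k$,

$$x_k>0,\qquad x_{k+1}\ge x_k+x_{k-p},\qquad b_{k+1}\ge x_{k-p}.$$

The last two inequalities hold because $(k-p)^{3/2}$ eventually exceeds $Kk\log k+(k+1)^{3/2}-k^{3/2}$. Choose $c_1>0$ with $x_k\ge c_1\tau_p^k$ at $p+1$ consecutive large indices. Since $\tau_p^{p+1}=\tau_p^p+1$, this bound persists by induction. Hence $b_{k+1}\ge c_1\tau_p^{k-p}$ for large $k$, and (8) gives (11). ∎

It remains to choose trial sets that make $p$ small. This requires a property of $\Omega$ alone.

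**Assumption 2.** There is a rule assigning a nonempty closed set $S(w,t)\subseteq\Omega$ to each $w\in\Omega$ and $t>0$, with the following property. Each $\bar z\in\Omega$ belongs to a closed set $\bar S\subseteq\Omega$ that is a $C^2$ manifold near $\bar z$, and $S(w^k,t_k)=\bar S$ for all large $k$ whenever $w^k\in\Omega$, $0<t_k\to0$ and $\|w^k-\bar z\|=O(t_k)$.

For a polyhedron $\{z\mid a_i^Tz\le b_i\ \text{for all } i\}$, one may take the face on which all constraints with $b_i-a_i^Tw\le\sqrt t$ are active, or $\Omega$ if that face is empty. Then $\bar S$ is the smallest face containing $\bar z$.

**Proposition 2.6.** *Every nonempty closed semialgebraic set satisfies Assumption 2.*

*Proof.* Such a set has a finite partition into $C^2$ manifolds, called strata, in which the closure of each stratum is the union of that stratum and strata of smaller dimension [3, Section 9.1]. Let $\Omega_i$ be the union of the strata of dimension at most $i$, with $\Omega_{-1}=\emptyset$. These sets are closed. Define $S(w,t)=\Omega_i$, where $i$ is the least index with $\operatorname{dist}(w,\Omega_i)\le\sqrt t$.

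Suppose that $\bar z$ lies in a stratum of dimension $i$. Then $\Omega_i$ coincides with that stratum near $\bar z$, and $\operatorname{dist}(\bar z,\Omega_{i-1})>0$. For sequences as in Assumption 2, eventually

$$\operatorname{dist}(w^k,\Omega_i)\le\sqrt{t_k}<\operatorname{dist}(w^k,\Omega_{i-1}).$$

So $\bar S=\Omega_i$ has the required property. ∎

Under Assumption 2 we restrict the step to the identified set and freeze the tangent directions on which $M_k$ is small.

**Rule T.** Let $S_k=S(z^k,f_k)$, and let $w^k$ be a point of $S_k$ nearest to $z^k$. If $S_k$ is not a $C^2$ manifold near $w^k$, put $C_k=\emptyset$. Otherwise let $T_k$ be its tangent space at $w^k$, and proceed as follows.

* *Keep.* Put $C_k=C_j$, where $j<k$ is the index of the latest renewal, if $k\ge1$, iteration $k-1$ was successful, $S_k=S_j$, and $|P_{T_k}-P_{T_j}|\le\frac12$.
* *Renew.* In all other cases, let $W_k\subseteq T_k$ be spanned by the eigenvectors of $P_{T_k}M_k^TM_k|_{T_k}$ with eigenvalues at most $\lambda^2$. Put $C_k=S_k\cap(w^k+W_k^\perp)$.

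At a renewal, $|M_kx|>\lambda|x|$ for all nonzero $x\in T_k\cap W_k^\perp$. Admissibility gives $|M_k-F'(z^*)|\le\beta^2\mu\le\lambda$, so $F'(z^*)$ is injective on this subspace. With $r=\operatorname{rank}F'(z^*)$, we therefore have

$$|M_kx|\le\lambda|x|\quad(x\in W_k),\qquad\dim T_k-\dim W_k\le r. \tag{13}$$

**Lemma 2.7.** *Let Assumption 2 hold, let $\lambda\le\kappa/(56\beta^2)$, and use Rule T. Then, for all large $k$, iteration $k$ is successful and $C_k$ equals a fixed set $C$. This set contains $\bar z$, and near $\bar z$ it is a $C^2$ manifold of dimension at most $r$.*

*Proof.* By (8) and Assumption 2, $S_k=\bar S$ for large $k$. Then $\|w^k-\bar z\|\le2\|z^k-\bar z\|$. Hence $T_k$ is defined for large $k$, and $P_{T_k}\to P_{\bar T}$, where $\bar T$ is the tangent space of $\bar S$ at $\bar z$.

We first record a fact about $\bar S$. Fix $\delta\in(0,\frac12]$ with $2\delta\sup_j|M_j|\le\lambda$. For all large $j$, and all $t\in T_j$ in a small ball about $0$ that does not depend on $j$, there is $x\in\bar S$ with

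$$P_{T_j}(x-\bar z)=t,\qquad|x-\bar z-t|\le\delta|t|. \tag{14}$$

To see this, write $\bar S$ locally as $\{\Phi=0\}$, where $\Phi$ is $C^2$ and $\Phi'(\bar z)$ is onto with kernel $\bar T$. Apply the implicit function theorem to

$$\Phi\big(\bar z+t+(I-P)y\big)=0,\qquad y\in\bar T^\perp,$$

with parameters $(t,P)$ near $(0,P_{\bar T})$. It gives a solution with $|y|\le K|\Phi(\bar z+t)|$. For $t\in T_j$,

$$|\Phi(\bar z+t)|\le\big(|\Phi'(\bar z)P_{T_j}|+K|t|\big)|t|,$$

and $\Phi'(\bar z)P_{T_j}\to0$. Taking $P=P_{T_j}$ and $x=\bar z+t+(I-P)y$ proves (14).

*Claim.* There is $k_1$ such that iteration $k$ is successful whenever the latest renewal up to and including $k$ has index $j\ge k_1$.

Suppose that $j$ is large and iteration $k$ is unsuccessful. By Lemmas 2.3 and 2.4, and because $q<1$ and $\theta_k\to0$,

$$D:=\|z^k-\bar z\|\le\|d^k\|+\Lambda f_{k+1}\le\Big(\frac q\kappa+\Lambda c_0\theta_k\Big)f_k\le\frac{f_k}\kappa. \tag{15}$$

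We have $w^k\in C_k$. This is clear if $k=j$. If $k>j$, then iteration $k-1$ was successful, so $z^k\in C_j\subseteq S_k$ and $w^k=z^k$.

Let $t=P_{W_j}(w^k-\bar z)$, so that $|t|\le2\beta D$, and take $x$ from (14). Since $W_j\subseteq T_j$, we have $P_{W_j}(x-\bar z)=t$. Thus $x-w^k\in W_j^\perp$, and so $x\in C_k$. By (13) and (14),

$$|x-\bar z|\le3\beta D,\qquad|M_j(x-\bar z)|\le\tfrac32\lambda|t|\le3\beta\lambda D.$$

In particular, $x\in\mathcal B$ if $j$ is large. Applying (3) to $M_j$, with $F(\bar z)=0$, we obtain

$$\|F(x)\|\le\|M_j(x-\bar z)\|+\mu\|x-\bar z\|\le6\beta^2\lambda D.$$

Moreover, $\|x-z^k\|\le4\beta^2D$. By Proposition 2.1(i) and (15), the value of the trial subproblem is at most

$$\|F(x)\|+2\lambda\|x-z^k\|\le14\beta^2\lambda D\le\frac{14\beta^2\lambda}\kappa f_k\le\frac{f_k}4.$$

So iteration $k$ is successful. This contradiction proves the claim.

Enlarge $k_1$ so that $S_k=\bar S$ and $|P_{T_k}-P_{T_j}|\le\frac12$ for all $j,k\ge k_1$. If a renewal occurs at some $j\ge k_1$, the claim shows by induction that its set is kept forever. In any case there is therefore a last renewal, say at index $j$, possibly with $j<k_1$. The set $C_j$ is kept at every large $k$. By Rule T, all late iterations are then successful and $S_j=\bar S$.

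The closed set $C=C_j$ contains all late iterates, hence also $\bar z$. Therefore

$$C=\{x\in\bar S\mid P_{W_j}(x-\bar z)=0\}.$$

Passing to the limit in the keeping test gives $|P_{\bar T}-P_{T_j}|\le\frac12$. Thus $\dim\bar T=\dim T_j$, and $P_{\bar T}$ is injective on $W_j$. Taking adjoints, $P_{W_j}$ maps $\bar T$ onto $W_j$. It follows that $C$ is a $C^2$ manifold near $\bar z$ of dimension $\dim T_j-\dim W_j$, which is at most $r$ by (13). ∎

**Theorem 2.8.** *Let Assumption 1 hold and let $0<\lambda\le\kappa<1/\ell$. There are $\varepsilon,\eta>0$ and $q<1$ with the following property. If*

$$z^0\in\Omega\cap\mathcal B_\varepsilon(z^*),\qquad\|M_0-F'(z^*)\|_F\le\eta,$$

*then Algorithm 1 is well defined, $\|F(z^{k+1})\|\le q\|F(z^k)\|$ at every iteration, and the algorithm either stops at a solution or generates an infinite sequence converging to some $\bar z\in Z$. In the second case:*

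*(i) Suppose that $\Omega$ is semialgebraic or, more generally, satisfies Assumption 2. If $\lambda\le\kappa/(56\beta^2)$ and Rule T is used, then $r=\operatorname{rank}F'(z^*)\ge1$, the convergence is Q-superlinear, and for some $c>0$*

$$\|z^k-\bar z\|\le\exp(-c\,\tau_r^k)\qquad\text{for all large }k.$$

*(ii) For any closed $\Omega$, if $C_k=\emptyset$ for all $k$, then the convergence is Q-superlinear and the same estimate holds with $\tau_n$ in place of $\tau_r$.*

*Proof.* The first assertions are Lemma 2.3.

For (i), Assumption 2 holds by hypothesis or by Proposition 2.6. By Lemma 2.7, the late iterates lie on a $C^2$ manifold through $\bar z$ of dimension $p\le r$, and case (b) of Lemma 2.4 applies for all large $k$. The result follows from Lemma 2.5 and $\tau_p\ge\tau_r$.

For (ii), case (a) of Lemma 2.4 applies at every iteration. Use Lemma 2.5 with $\Sigma=\mathbb R^n$. ∎

**Corollary 2.9.** *Under the hypotheses of Theorem 2.8(i), each infinite run reaches $\|F(z^k)\|\le\mathrm{tol}$ after at most*

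$$\frac{\log\log(1/\mathrm{tol})}{\log\tau_r}+O(1)$$

*evaluations of $F$ as $\mathrm{tol}\to0$, where the $O(1)$ term depends on the run. For a single equation, the R-order is at least $(1+\sqrt5)/2$ in any number of variables.*

*Proof.* Each iteration uses one evaluation, and $f_k\le L_0\exp(-c\tau_r^k)$ for large $k$. If $m=1$, then $r=1$. ∎

## 3. A convex example

We now show that convexity cannot replace Assumption 2, whatever deterministic method is used. In this section $n\ge3$ and all vector norms are Euclidean.

Let $Q=4n^2$, $\xi_0=1$, and $h_k=1$ for $k<0$. For $k\ge0$ define

$$h_k=\frac{\xi_k}{16\,Q^{k+2}},\qquad\xi_{k+1}=\frac{h_kh_{k-n}}{2^{k+1}n},\qquad\Delta_k=\frac{\xi_k}{n+1}. \tag{16}$$

The sequence $\{h_k\}$ is nonincreasing. The only interval of level $0$ is $[0,1]$. An interval $[a,a+\xi_k]$ of level $k$ contains $n+1$ disjoint *children* of level $k+1$, namely

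$$[a+j\Delta_k,\ a+j\Delta_k+\xi_{k+1}],\qquad j=0,\dots,n.$$

For $i=1,\dots,n-1$ put

$$g_i(s)=\sum_{k\ge0}Q^{-k-1}\sum_{[a,a+\xi_k]\text{ of level }k}(s-a-i\Delta_k)_+ .$$

The weights sum to $\sum_k(n+1)^kQ^{-k-1}\le1$, so each $g_i$ is convex and $1$-Lipschitz. Write $z=(s,x)\in\mathbb R\times\mathbb R^{n-1}$ and define

$$\Omega=\{(s,x)\mid x_i\ge g_i(s),\ i=1,\dots,n-1\},\qquad\gamma(s)=(s,g(s)),\qquad Mz=\Big(s,\sum_ix_i\Big).$$

The set $\Omega$ is closed and convex. The curve $\gamma$ lies in $\Omega$ and is $\sqrt n$-Lipschitz.

**Lemma 3.1.**

*(i) For $z\in\Omega$ and $s'\in\mathbb R$ we have $|z-\gamma(s')|\le2n\,|M(z-\gamma(s'))|$.*

*(ii) For every interval $I$ of level $k$ and every affine hyperplane $H\subset\mathbb R^n$, some child $I'$ of $I$ satisfies $\operatorname{dist}(\gamma(s),H)\ge h_k$ for all $s\in I'$.*

*Proof.* (i) Since $x_i-g_i(s')\ge-|s-s'|$, we have $|x_i-g_i(s')|\le x_i-g_i(s')+2|s-s'|$. Summing gives

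$$|z-\gamma(s')|\le(2n-1)|s-s'|+\Big|\sum_i\big(x_i-g_i(s')\big)\Big|\le2n\,|M(z-\gamma(s'))|.$$

(ii) Let $I=[a,a+\xi_k]$, $\Delta=\Delta_k$, $s_j=a+j\Delta$ and $\omega=Q^{-k-1}$. The signed distance from $\gamma(s)$ to $H$ has the form

$$\psi(s)=b+v_0s+\sum_{l\ge1}v_lg_l(s),\qquad |v|=1.$$

Put $\Psi=\max_{0\le j\le n}|\psi(s_j)|$, and choose $i\ge1$ with $|v_i|=\max_{l\ge1}|v_l|$. We show that $\Psi\ge2h_k$.

Suppose first that $|v_i|\le1/(4(n-1))$. Then $\sum_{l\ge1}|v_l|\le\frac14$ and $|v_0|\ge\frac34$. Hence $|\psi(s_1)-\psi(s_0)|\ge\Delta/2$, and $\Psi\ge\Delta/4\ge2h_k$.

Otherwise, consider second differences at $s_{i-1},s_i,s_{i+1}$. For the function $(s-t)_+$ this difference equals $(\Delta-|t-s_i|)_+$, so only kinks in the interior of $I$ contribute. Such kinks come from $I$ or its descendants, since the kinks created at earlier levels are left endpoints of intervals of level $k$. In each $g_l$, the proper descendants of $I$ have total weight

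$$\omega\sum_{j\ge1}\Big(\frac{n+1}Q\Big)^j\le\frac\omega{2n}.$$

The kink created by $I$ contributes $\omega\Delta$ if $l=i$, and $0$ otherwise. Therefore

$$4\Psi\ge|\psi(s_{i+1})-2\psi(s_i)+\psi(s_{i-1})|\ge\tfrac12|v_i|\,\omega\Delta,$$

which gives $\Psi\ge\omega\xi_k/(32(n^2-1))\ge2h_k$.

Take the child whose left endpoint attains $\Psi$. On this child, $|\psi|\ge2h_k-\sqrt n\,\xi_{k+1}\ge h_k$. ∎

By a *deterministic method* we mean any rule that produces points $z^0,z^1,\ldots\in\mathbb R^n$, with $z^k$ determined by $F(z^0),\dots,F(z^{k-1})$. The rule may use $\Omega$, $M$ and the approximate solution $\gamma(0)$, and its points need not be feasible. If it stops, we repeat its last point.

**Theorem 3.2.** *Let $n\ge3$, and let $\Omega$, $\gamma$ and $M$ be as above. For every $\varepsilon>0$ and every deterministic method there is a $C^2$ map $F:\mathbb R^n\to\mathbb R^2$ such that:*

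*(i) $F'$ is $\varepsilon$-Lipschitz, and $|F'(z)-M|\le\varepsilon$ for all $z$;*

*(ii) problem (1) has a unique solution $z^*$, $|\gamma(0)-z^*|\le\varepsilon$, and $|z-z^*|\le4n|F(z)|$ for all $z\in\Omega$;*

*(iii) for some $K>0$, the points produced by the method satisfy $|z^k-z^*|\ge\exp(-K\tau_n^k)$ for all $k$.*

*Proof.* We may assume $\varepsilon\le1/(4n)$. Number the points of the method from a large index $k_0$, to be fixed below. This only affects the constant in (iii). Fix a smooth function $\chi$ with $\chi(0)=1$ and support in the open unit ball.

We construct nested intervals $I_k$ of level $k$ and smooth maps $F_k$ with $F_k(p^k)=0$, where $p^k$ is the value of $\gamma$ at the left endpoint of $I_k$. Start with $I_{k_0}=[0,\xi_{k_0}]$ and $F_{k_0}(z)=M(z-\gamma(0))$.

When the method produces $z^k$, choose a hyperplane $H_k$ containing the points $z^j$ with $\max\{k_0,k-n+1\}\le j\le k$. There are at most $n$ such points. Let $\pi_k$ be the signed distance to $H_k$, and let $I_{k+1}$ be the child of $I_k$ given by Lemma 3.1(ii). Define

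$$F_{k+1}=F_k-F_k(p^{k+1})\,\varphi_k,$$

where $\varphi_{k_0}\equiv1$ and, for $k>k_0$,

$$\varphi_k(z)=\chi\Big(\frac{z-p^{k+1}}{h_{k-n-1}}\Big)\frac{\pi_{k-1}(z)}{\pi_{k-1}(p^{k+1})}.$$

The denominator has modulus at least $h_{k-1}$, because $I_{k+1}\subset I_k$. Clearly $F_{k+1}(p^{k+1})=0$. Give the method the value $F_{k+1}(z^k)$.

Earlier answers are preserved, because $\varphi_k(z^j)=0$ for $k_0\le j<k$. Indeed, if $j\ge k-n$, then $z^j\in H_{k-1}$. If $j<k-n$, then

$$|z^j-p^{k+1}|\ge\operatorname{dist}(p^{k+1},H_j)\ge h_j\ge h_{k-n-1},$$

so the cutoff vanishes at $z^j$.

On the support of $\varphi_k$, $k>k_0$, the affine factor has modulus at most $2h_{k-n-1}/h_{k-1}$. Its gradient has norm at most $1/h_{k-1}$. Thus $\varphi_k$ and its first two derivatives are bounded by $K/(h_{k-1}h_{k-n-1})$. As long as $\sup|F_k'-M|\le1$, we also have

$$|F_k(p^{k+1})|=|F_k(p^{k+1})-F_k(p^k)|\le(|M|+1)\sqrt n\,\xi_k.$$

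By (16), $F_{k+1}-F_k$ and its first two derivatives are then bounded by $K_12^{-k}$ for $k\ge k_0$, where $K_1$ depends only on $n$ and $\chi$. Fix $k_0$ so that $K_12^{1-k_0}\le\varepsilon$ and $\sqrt n\,\xi_{k_0}\le\varepsilon$. By induction the bounds hold for all $k\ge k_0$.

The maps $F_k$ therefore converge uniformly, with two derivatives, to a map $F$ satisfying (i). Since $F(z^k)=F_{k+1}(z^k)$, the method applied to $F$ produces exactly the points above.

Let $s^*$ be the common point of the intervals $I_k$, and let $z^*=\gamma(s^*)$. Then $p^k\to z^*$, so $F(z^*)=0$. Also $|\gamma(0)-z^*|\le\varepsilon$. For $z\in\Omega$, Lemma 3.1(i) gives

$$|F(z)|\ge|M(z-z^*)|-\varepsilon|z-z^*|\ge\frac{|z-z^*|}{4n}.$$

This proves (ii).

Finally, $z^k\in H_k$ and $s^*\in I_{k+1}$, so $|z^k-z^*|\ge h_k$. By (16), the numbers $b_k=-\log h_k$ satisfy

$$b_{k+1}\le b_k+b_{k-n}+K_2(k+1)$$

for some $K_2>0$. Hence $Y_k=b_k+K_2(k+n+2)$ satisfies $Y_{k+1}\le Y_k+Y_{k-n}$. Induction gives $Y_k\le K\tau_n^k$, which proves (iii). ∎

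The constants $\varepsilon$ and $\eta$ of Theorem 2.8 depend only on $\varepsilon_0,\ell,L_0,L_1,\beta,\kappa,\lambda$. So for $\kappa<1/(4n)$, and a sufficiently small $\varepsilon$ in Theorem 3.2, these problems satisfy the hypotheses of Theorem 2.8(ii) with $z^0=\gamma(0)$ and $M_0=M$. The order $\tau_n$ in that statement is thus the best that can be guaranteed, although the Jacobian has rank at most two.

## 4. Final remarks

Under the error bound of [15], the best order per function value depends on the geometry of the constraint set. For two equations it is at least $\tau_2\approx1.466$ on every closed semialgebraic set, in any dimension. On the convex set of Section 3 it equals $\tau_n$, which tends to one as $n$ grows.

The convergence results concern Algorithm 1, and we make no claim about the order of the unmodified method of [15]. The linear decrease of the residual holds from the first iteration. The higher order is asymptotic: we do not bound the index of the last renewal, and the constants may depend on $n$ and on the run. As in [15], subproblems are solved globally, which may be expensive for nonconvex sets. With polyhedral sets and norms, an iteration requires at most three linear programs, including the one for $w^k$, together with the matrix update and an eigenvalue decomposition at each renewal. We have not tested the method numerically.

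## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems 24 (2011).

[2] C. Bao, C. Ding, F. Feng, and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362.

[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] C.G. Broyden, J.E. Dennis, and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl. 12 (1973), pp. 223–245.

[5] J.E. Dennis and R.B. Schnabel, *Least change secant updates for quasi-Newton methods*, SIAM Rev. 21 (1979), pp. 443–459.

[6] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974), pp. 324–353.

[7] F. Facchinei, A. Fischer, and M. Herrich, *An LP-Newton method: nonsmooth equations, KKT systems, and nonisolated solutions*, Math. Program. 146 (2014), pp. 1–36.

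[8] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim. 9 (1998), pp. 14–32.

[9] D.M. Gay, *Some convergence properties of Broyden's method*, SIAM J. Numer. Anal. 16 (1979), pp. 623–630.

[10] A. Griewank, S. Schlenkrich, and A. Walther, *Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps*, Optim. Methods Softw. 23 (2008), pp. 215–225.

[11] J. Kumada, N. Marumo, and A. Takeda, *Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence*, arXiv:2612.45875.

[12] A.S. Lewis and C. Wylie, *Active-set Newton methods and partial smoothness*, arXiv:1902.00724.

[13] C. Liu and L. Luo, *Randomized quasi-Gauss–Newton methods for solving general nonlinear equations*, arXiv:2608.27084.

[14] J.M. Martínez, *Quasi-Newton methods for solving underdetermined nonlinear simultaneous equations*, J. Comput. Appl. Math. 34 (1991), pp. 171–190.

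[15] M.A. Martínez and D. Fernández, *A quasi-Newton modified LP-Newton method*, Optim. Methods Softw. 34 (2019), pp. 634–649.

[16] M.A. Martínez and D. Fernández, *On the local and superlinear convergence of a secant modified Linear-Programming-Newton method*, J. Optim. Theory Appl. 180 (2019), pp. 993–1010.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[19] S.W. Thomas, *Sequential estimation techniques for quasi-Newton algorithms*, Ph.D. thesis, Cornell University, 1975.

[20] H.F. Walker and L.T. Watson, *Least-change secant update methods for underdetermined systems*, SIAM J. Numer. Anal. 27 (1990), pp. 1227–1262.

[21] H. Ye, D. Lin, X. Chang, and Z. Zhang, *Anderson acceleration without restart: a novel method with n-step super quadratic convergence rate*, arXiv:2403.16734.
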